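# Submodular Maximization with Cardinality Constraints: The Optimal Ratio at Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative submodular function over sets of at most $k$, or exactly $k$, out of $n$ elements. Buchbinder, Feldman, Naor and Schwartz gave guarantees for both variants that depend on the density $\rho=k/n$ and are tight at $\rho=1/2$. We give an algorithm that is tight, up to any constant $\varepsilon>0$, for both variants and every constant density. It makes $O(n)$ value queries in $O(1)$ adaptive rounds, while any better ratio requires exponentially many queries.

The optimal ratio is given by a variational formula and can be computed to any accuracy. For every $0<\rho<1/2$ it strictly exceeds the recent guarantee $4(1-\rho)/(3-2\rho)^2$ of Aggarwal and Lu. It is never below the optimal ratio $\chi>0.464$ for matroid independence constraints, even when exactly $k$ elements must be chosen. For that variant, earlier methods give less than $0.41$ in the worst case.

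## 1 Introduction

Let $\mathcal N$ be a ground set of size $n$. A function $f:2^{\mathcal N}\to\mathbb R$ is submodular if the marginal value of an element never increases as the set it joins grows. Cut functions are the basic non-monotone examples. We consider the problems
$$\max\{f(S):|S|\le k\}\qquad\text{and}\qquad\max\{f(S):|S|=k\}$$
for a non-negative submodular $f$ given by a value oracle. We call $\rho=k/n$ the *density*.

Buchbinder, Feldman, Naor and Schwartz [5] showed that for $\rho\le1/2$ both problems admit the ratio
$$\beta(\rho)=\Big(1+\frac1{2\sqrt{\rho(1-\rho)}}\Big)^{-1}.$$
They also obtained $1/e+0.004$ for the first problem and $0.356$ for the second, for all $k$. (We omit arbitrarily small losses in this discussion.)

For $|S|\le k$, the worst-case ratio subsequently rose to $0.385$ [3], $0.401$ [4], $4/9$ [2] and $2\sqrt3-3$ [1]. Chen, Gao, Lin, Sun and Zhang [8] then identified the optimal ratio $\chi$ for a general matroid independence constraint. By [1, 2, 8],
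$$0.4641<2\sqrt3-3\le\chi<0.4705.$$
Aggarwal and Lu [2] improved the density-dependent guarantee to
$$\underline\alpha(\rho)=\frac{4(1-\rho)}{(3-2\rho)^2}\ge\beta(\rho)\qquad(\rho\le 1/2).$$
Thus the best ratio we know of in the literature is $\max\{\chi,\underline\alpha(\rho)\}$.

These advances assume a down-closed constraint, so they do not cover $|S|=k$. For that variant Feldman [11] obtained $1/e$, and padding the output of [8] with random elements gives $(1-\rho)\chi$. At $\rho=0.135$ both of these, as well as $\beta(\rho)$, are below $0.41$.

### 1.1 Our Results

**Tight Approximations at Every Density:** A smooth function on a cube is *DR* if all its second partial derivatives, including the pure ones, are non-positive. For a function $J(u,v)$ on $[0,1]^d\times[0,1]^d$ and a vector $q\in(0,1)^d$, the *imbalance* of $J$ with respect to $q$ is
$$b_a(w)=(1-q_a)\,\partial_{u_a}J(w,w)-q_a\,\partial_{v_a}J(w,w),\qquad a\in[d],\ w\in[0,1]^d.$$
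The pair $(J,q)$ is a *test* if $J$ is smooth, non-negative and DR, and its imbalance is identically zero. This is the notion of a balanced test from [8], with smooth functions in place of polynomials.

Let $\bowtie$ stand for either $\le$ or $=$.

**DEFINITION 1.1.** *For $\rho\in(0,1)$, $\alpha_{\bowtie}(\rho)$ is the largest number $\alpha$ with the following property. For every test $(J,q)$, of any dimension $d$, and every probability vector $m$ with $m\cdot q\bowtie\rho$, some $w\in[0,1]^d$ with $m\cdot w\bowtie\rho$ satisfies $J(w,w)\ge\alpha J(\mathbf 1,\mathbf 0)$.*

One may think of $d$ blocks of relative sizes $m_a$, with an optimal solution occupying a hidden $q_a$ fraction of block $a$.

**THEOREM 1.1.** *For all constants $\gamma,\varepsilon>0$ there is a randomized algorithm that, whenever $\gamma\le k/n\le1-\gamma$, achieves the ratio $\alpha_{\bowtie}(k/n)-\varepsilon$ for $\max\{f(S):|S|\bowtie k\}$. It makes $O(n)$ value queries in $O(1)$ adaptive rounds and uses $O(n\log n)$ arithmetic operations.*

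**THEOREM 1.2.** *For all constants $\rho\in(0,1)$ and $\varepsilon>0$, every randomized algorithm achieving the ratio $\alpha_{\bowtie}(\rho)+\varepsilon$ for $\max\{f(S):|S|\bowtie\lfloor\rho n\rfloor\}$ makes $e^{\Omega(n)}$ value queries.*

**Explicit Guarantees:** The next theorem compares the optimal ratios with the earlier ones. See also Table 1.

**THEOREM 1.3.** *For both variants:*

1. *$\alpha_{\bowtie}$ is continuous, and it can be computed to any accuracy at rational $\rho$.*
2. *$\chi\le\alpha_{\bowtie}(\rho)\le1/2$ for all $\rho\in(0,1)$. Moreover, $\alpha_=(\rho)=\alpha_=(1-\rho)$.*
3. *$\alpha_{\bowtie}(\rho)>\underline\alpha(\rho)$ for all $\rho\in(0,1/2)$.*

**COROLLARY 1.1.** *For every constant $\varepsilon>0$ there is a polynomial time $(\chi-\varepsilon)$-approximation for $\max\{f(S):|S|=k\}$, for all $n$ and $k$.*

| Constraint | Density | This Work | Previous Work | Hardness (this work) |
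|---|---|---|---|---|
| $\lvert S\rvert\le k$ | $\rho<1/2$ | $\alpha_\le(\rho)$ | $\max\{\chi,\underline\alpha(\rho)\}$ [2, 8] | $\alpha_\le(\rho)$ |
| $\lvert S\rvert=k$ | $\rho<1/2$ | $\alpha_=(\rho)$ | $\max\{1/e,(1-\rho)\chi,\beta(\rho)\}$ [5, 8, 11] | $\alpha_=(\rho)$ |
| $\lvert S\rvert=k$ | $\rho=1/4$ | $>0.48$ | $<0.465$ | $\alpha_=(1/4)$ |
| $\lvert S\rvert=k$ | worst case | $\ge\chi>0.464$ | $<0.41$ | $\inf_\rho\alpha_=(\rho)$ |

Table 1: Approximation ratios, up to an arbitrarily small constant.

For $|S|=k$ the improvement is strict at every constant density other than $1/2$. For $|S|\le k$ it is strict for all $\rho\in[0.18,1/2)$, because $\underline\alpha(0.18)>0.4706>\chi$. At smaller densities our algorithm is still optimal, but we do not determine whether $\alpha_\le(\rho)>\chi$.

We have no closed form for $\alpha_{\bowtie}$. The margin that our proof of part 3 certifies is very small, and the constants hidden in Theorem 1.1 are very large.

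### 1.2 Techniques

**Balancing by Online Learning:** Recent algorithms [1, 2, 8] start from an inequality that bounds the optimum by the value of a feasible point plus a linear term. An online learner then cancels the linear term, following [15]. Chen et al. [8] obtain their inequality from linear programs dual to balanced tests.

We use their way of forming a function $J$ from a state of the learner and an optimal set, but we never compute an inequality. Instead, we run one learner for each direction in which $J$ could be out of balance. By the minimax theorem, some mixture of the visited states is nearly balanced, separately for each histogram of coordinates. Definition 1.1 then says that some state can be rounded well, and enumeration finds it. This is in the spirit of the generic rounding of Raghavendra and Steurer [17].

Constant density lets us move away from the boundary of the cube, where the gradient has bounded $\ell_1$ norm. A similar step appears in parallel algorithms for the unconstrained problem [7, 10].

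**A Comparison Below the Double Greedy Point:** The two-chain argument of [2] certifies the value of one point $z$. By adding a third chain we obtain a differential inequality that holds below $z$. Integrating it, as in measured continuous greedy [13], shows that an $\varepsilon$ fraction of the budget spent on small coordinates can be saved at a cost of $o(\varepsilon)$.

### 1.3 Related Work

The known oracle lower bounds rest on the symmetry gap of Vondrák [18]. Hardness of $0.478$ was shown for matroids in [14] and for $|S|\le k$ in [16]. It was improved to $8/17$ for matroids [12], and to about $0.47044$ for both constraints [2]. The tight bound $\chi$ of [8] uses partition matroids. The density-dependent hardness results of [2] concern general down-closed convex sets.

**Paper Organization:** Section 2 collects notation and basic facts. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 proves the matching hardness and the explicit guarantees.

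## 2 Preliminaries

We write $f_i(S)=f(S+i)-f(S)$. The random set $R(y)$ contains each element $i$ independently with probability $y_i$. The multilinear extension $F(y)=\mathbb E f(R(y))$ is a non-negative DR polynomial. Products of vectors are coordinate-wise, except for the inner products $m\cdot w$ and $\langle g,x\rangle$.

A DR function has a coordinate-wise non-increasing gradient, and it is concave on every segment with comparable endpoints. It remains DR when composed with an affine map whose linear part is non-negative. In particular, $w\mapsto J(w,w)$ is DR whenever $J$ is.

Fix a variant and a density $\rho\in[\gamma,1-\gamma]$, and write $\alpha=\alpha_{\bowtie}(\rho)$. Constant tests show that $\alpha\le1$. Let $I=[0,\rho]$ for the variant $\le$ and $I=\{\rho\}$ for the variant $=$. Let $\operatorname{dist}(t)$ be the distance from $t$ to $I$.

For an instance, let $O$ be an optimal set, $o$ its indicator vector, $OPT=f(O)$, and
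$$K=\Big\{x\in[0,1]^{\mathcal N}:\sum_ix_i\bowtie k\Big\}.$$
Randomized pipage rounding [6, 18] turns any $y\in K$ into a feasible set of expected value at least $F(y)$. It takes linear time and makes no queries.

**LEMMA 2.1.** *Let $G$ be non-negative and DR on $[0,1]^d$, and let $m$ be a probability vector. For $w\in[0,1]^d$ define*
$$w^\sharp=\begin{cases}w& \text{if } m\cdot w\in I,\\ \frac{\rho}{m\cdot w}\,w& \text{if } m\cdot w>\rho,\\ \mathbf 1-\frac{1-\rho}{1-m\cdot w}(\mathbf 1-w)&\text{otherwise.}\end{cases}$$
*Then $m\cdot w^\sharp\in I$ and $G(w^\sharp)\ge\max\{\gamma,\,1-\operatorname{dist}(m\cdot w)/\gamma\}\,G(w)$.*

*Proof.* The point $w^\sharp$ is a convex combination of $w$ with $\mathbf 0$ or $\mathbf 1$, in which $w$ has at least the stated weight. Apply concavity and non-negativity. ∎

Let $M=\max_Sf(S)$. Applying the lemma to $F$, uniform $m$ and an unconstrained maximizer gives $M\le OPT/\gamma$.

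**LEMMA 2.2.** *If $G$ is non-negative and DR on a unit cube, $o$ is a vertex, and $y$ is a point of the cube with $\|y-o\|_\infty\le\delta$, then $G(y)\ge(1-2\delta)G(o)$.*

*Proof.* Move from $o$ to $y$ by first lowering coordinates and then raising coordinates. Each move covers at most a $\delta$ fraction of a monotone segment inside the cube. Hence each keeps at least a $1-\delta$ fraction of the value. ∎

**REDUCTION 1.** *Independently place each element in a set $A$ with probability $\eta$, in a set $D$ with probability $\eta$, and in neither otherwise. Let*
$$h(S)=f((S\cup A)\setminus D),\qquad c_i=\max\{h_i(\varnothing),-h_i(\mathcal N-i)\},\qquad C=\sum_ic_i.$$
*Then $h$ is non-negative and submodular, and $|h_i(S)|\le c_i$ for all $i$ and $S$. Moreover, $\mathbb E\,h(O)\ge(1-2\eta)OPT$ and $\mathbb E\,C\le2M/\eta$.*

*Proof.* The first claims follow from the submodularity and non-negativity of $f$. Since $\mathbb E\,h(O)=F(\eta\mathbf 1+(1-2\eta)o)$, the bound on this expectation follows from Lemma 2.2.

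Let $A'=\{i\in A:f_i(A-i)>0\}$. By submodularity,
$$\sum_{i\in A}f_i(A-i)^+\le f(A')-f(\varnothing)\le M.$$
The set $A-i$ is independent of the event $i\in A$, so $\sum_{i\in\mathcal N}\mathbb E\,f_i(A-i)^+\le M/\eta$. The same holds for $\bar f(S)=f(\mathcal N\setminus S)$ and $D$. Finally, $c_i\le f_i(A-i)^++\bar f_i(D-i)^+$. ∎

## 3 Core Algorithm

### 3.1 Nearly Balanced Functions

We first show that Definition 1.1 tolerates small errors in the density and in the balance.

**LEMMA 3.1.** *Let $(J,q)$ be a test and $m$ a probability vector with $\operatorname{dist}(m\cdot q)\le\delta$. Then some $w$ satisfies $\operatorname{dist}(m\cdot w)\le2\delta/\gamma$ and $J(w,w)\ge\alpha J(\mathbf 1,\mathbf 0)$.*

*Proof.* We may assume $m\cdot q\notin I$. Add a pair of variables $(u_0,v_0)$ on which $J$ does not depend. Choose $q_0\in\{\gamma/2,1-\gamma/2\}$ on the side of $\rho$ opposite to $m\cdot q$, and let
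$$t=\frac{|m\cdot q-\rho|}{|q_0-\rho|}\le\frac{2\delta}\gamma.$$
Under the weights $(m,t)/(1+t)$, the mean of $(q,q_0)$ is $\rho$. Definition 1.1 gives a point $(w,w_0)$ of the required value with $(m\cdot w-\rho)+t(w_0-\rho)\bowtie0$. Hence $\operatorname{dist}(m\cdot w)\le t$. ∎

Applying Lemma 3.1 at density $\rho$ and then Lemma 2.1 at density $\rho'$ shows that
$$\alpha_{\bowtie}(\rho')\ge\alpha_{\bowtie}(\rho)-3|\rho-\rho'|/\gamma^2\qquad\text{for }\rho,\rho'\in[\gamma,1-\gamma].$$
Thus $\alpha_{\bowtie}$ is continuous.

The next lemma is the smoothing argument of [18], also used in [8], adapted to allow a non-zero imbalance.

**LEMMA 3.2.** *For all $d\ge 1$ and $\eta,\xi>0$ there is an explicit rational $r=r(d,\eta,\xi)>0$ with the following property. Let $q\in[\eta,1-\eta]^d$. Let $J$ be smooth, non-negative and DR, with second partial derivatives in $[-B,0]$ and imbalance at most $rB$ in absolute value. Then there is a test $(\hat J,q)$ such that:*

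- *$\hat J(\mathbf 1,\mathbf 0)\ge J(\mathbf 1,\mathbf 0)$, and $\hat J(w,w)\le J(w,w)+\xi B$ for all $w$.*
- *If $\|u-v\|_2\le r$, then $\hat J(u,v)=\hat J(w,w)$ for $w=qu+(\mathbf 1-q)v$.*

*Proof.* Let $w=qu+(\mathbf 1-q)v$, let $\bar w$ be the average of its coordinates, and let $t=\|u-v\|_2$. Put $J^0(u,v)=J(w,w)$ and $Z=J-J^0$. The function $J^0$ is non-negative and DR.

On the diagonal $u=v$ we have $Z=0$ and $\partial_{u_a}Z=-\partial_{v_a}Z=b_a$. The second partial derivatives of $Z$ are at most $5B$ in absolute value. The segment from $(w,w)$ to $(u,v)$ has $\ell_1$ length at most $\sqrt d\,t$. Therefore, for $t\ge r$ and every first partial derivative $\partial$,
$$|\partial Z|\le6\sqrt d\,Bt,\qquad|Z|\le6dBt^2.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $\Lambda=\ln(1/r)\ge1$ and $\varphi=\psi(\ln t/\Lambda)$, with $\varphi=0$ at $t=0$. Then $\varphi=0$ for $t\le r$ and $\varphi=1$ for $t\ge1$. For an absolute constant $c$, the first and second partial derivatives of $\varphi$ are bounded by $c/(\Lambda t)$ and $c/(\Lambda t^2)$, respectively. Define
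$$\hat J=(1-\varphi)J^0+\varphi J+\xi B(1-\bar w^2).$$

In any second partial derivative of $\hat J$, the terms in which $\varphi$ is differentiated total at most $18cdB/\Lambda$. The last summand contributes at most $-2\xi B\eta^2/d^2$, and the remaining terms are non-positive. So $\hat J$ is DR once $\Lambda\ge9cd^3/(\xi\eta^2)$.

Non-negativity and the two listed properties follow from the definition of $\hat J$. The second property implies that its imbalance is zero. ∎

Applying Lemma 3.1 to $\hat J$ gives the following.

**COROLLARY 3.1.** *Let $J$ and $q$ be as in Lemma 3.2, and let $m$ be a probability vector with $\operatorname{dist}(m\cdot q)\le\delta$. Then some $w$ satisfies $\operatorname{dist}(m\cdot w)\le2\delta/\gamma$ and $J(w,w)\ge\alpha J(\mathbf 1,\mathbf 0)-\xi B$.*

### 3.2 The Balancing Algorithm

Let $\rho=k/n$. Let $\eta=1/(d+1)\le1/10$ for an integer $d$ chosen later, and let $q=(\eta,2\eta,\dots,d\eta)$.

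**Smoothing.** Apply Reduction 1 and let $H$ be the multilinear extension of $h$. For $s$ uniform in $[0,\eta]$, define
$$\Phi(y)=\mathbb E_s\,H((1-\eta)y+s\mathbf 1).$$
This is a non-negative DR polynomial, and on the whole cube
$$|\partial_i\Phi|\le c_i,\qquad\sum_{i,j}|\partial_i\partial_j\Phi|\le B:=2C/\eta.\tag{3.1}$$
For the second bound, note that $\sum_{i,j}|\partial_i\partial_jH|=-\frac{d^2}{ds^2}H$ along the direction $\mathbf 1$. Its integral over $s\in[0,\eta]$ is at most $2C$, because $|\frac d{ds}H|\le C$.

With $R=R((1-\eta)y+s\mathbf 1)$, the number $(1-\eta)(h(R+i)-h(R-i))$ is an unbiased estimate of $\partial_i\Phi(y)$, bounded by $c_i$ in absolute value. All $n$ estimates together cost $n+1$ queries.

**Levels and types.** For a state $x\in K$, the *level* $\ell_x(i)\in[d]$ of an element $i$ is the index of an entry of $q$ nearest to $\eta+(1-2\eta)x_i$. For $w\in[0,1]^d$, let $w[x]\in[0,1]^{\mathcal N}$ have coordinates $w_{\ell_x(i)}$. Then
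$$\|q[x]-\eta\mathbf 1-(1-2\eta)x\|_\infty\le\eta/2.\tag{3.2}$$

Let $m_a(x)$ be the fraction of elements of level $a$. By (3.2), $\operatorname{dist}(m(x)\cdot q)\le3\eta/2$. The *type* of $x$ is
$$\pi(x)=\big(\lfloor d\,m_a(x)/\eta\rfloor\big)_{a\in[d]}\in\Pi:=\{0,\dots,d/\eta\}^d.$$
Two states of the same type satisfy $\|m(x)-m(x')\|_1\le\eta$.

**Parameters.** All of the following depend only on $\eta$.

- $\xi=\eta^3/|\Pi|$, $r=r(d,\eta,\xi)$ and $\tau=\min\{r/4,\eta^2\}$.
- $W\subseteq[0,1]^d$ is a finite set that is $\tau$-dense in $\ell_\infty$.
- $\Omega$ is a finite subset of the $\ell_1$ unit ball of $\mathbb R^{\Pi\times W\times[d]}$ that is $\tau$-dense in $\ell_1$.
- $T=\lceil2|\Omega|/(\tau\eta)\rceil^2$.

For $\omega\in\Omega$ define the vector field
$$g^\omega_i(x)=\sum_{w\in W}\omega_{\pi(x),w,\ell_x(i)}\;\partial_i\Phi(w[x]).$$

**Algorithm 1: Balancing$(f,k)$**

1. Apply Reduction 1.
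2. For every $\omega\in\Omega$, set $x^1=\rho\mathbf 1$, and for $t=1,\dots,T$:
   - Sample an unbiased estimate $\hat g^t$ of $g^\omega(x^t)$ with $|\hat g^t_i|\le c_i$.
   - Let $x^{t+1}$ maximize $\langle\hat g^t,x\rangle-\frac{\sqrt T}2\sum_ic_i(x_i-x_i^t)^2$ over $x\in K$.
3. Let $X$ be the set of all visited states. For every $x\in X$ and $w\in W$, repeat $1/\eta^2$ times:
   - Draw $s$ uniformly from $[0,\eta]$.
   - Let $y$ equal $1$ on $A$, $0$ on $D$, and $(1-\eta)w[x]+s\mathbf 1$ elsewhere.
   - Apply pipage rounding to $y^\sharp$ (Lemma 2.1 with uniform weights).
4. Return the best set found.

The update in Step 2 is online gradient ascent [19] with a diagonal scaling, as in [9]. It maximizes a separable concave quadratic over a box with one linear constraint. This takes $O(n\log n)$ operations, by sorting the breakpoints of the Lagrange multiplier. The algorithm makes $O(n)$ queries in $T+2$ rounds.

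For the analysis, fix $A$ and $D$. Define $e(x)\in\mathbb R^{\Pi\times W\times[d]}$ by
$$e(x)_{\pi,w,a}=\mathbb 1[\pi(x)=\pi]\sum_{i:\,\ell_x(i)=a}(o_i-x_i)\,\partial_i\Phi(w[x]).$$
Then $\|e(x)\|_\infty\le C$ and $\langle\omega,e(x)\rangle=\langle g^\omega(x),o-x\rangle$.

**LEMMA 3.3.** *With probability at least $1-\eta$, there is a distribution $\nu$ on $X$ such that $\|\mathbb E_{x\sim\nu}\,e(x)\|_\infty\le2\tau C$.*

*Proof.* The claim is trivial if $C=0$. Otherwise, fix $\omega\in\Omega$ and write $\|y\|_c^2=\sum_ic_iy_i^2$. The optimality of $x^{t+1}$ gives
$$\langle\hat g^t,o-x^{t+1}\rangle\le\tfrac{\sqrt T}2\big(\|o-x^t\|_c^2-\|o-x^{t+1}\|_c^2-\|x^{t+1}-x^t\|_c^2\big).$$
Since $|\hat g_i^t|\le c_i$, we also have
$$\langle\hat g^t,x^{t+1}-x^t\rangle\le\tfrac C{2\sqrt T}+\tfrac{\sqrt T}2\|x^{t+1}-x^t\|_c^2.$$
Adding these and summing over $t$ yields $\sum_t\langle\hat g^t,o-x^t\rangle\le C\sqrt T$.

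The terms $\langle g^\omega(x^t)-\hat g^t,o-x^t\rangle$ are martingale differences of variance at most $C^2$. Their sum therefore has expected absolute value at most $C\sqrt T$. It follows that
$$\mathbb E\Big[\big(\min_{x\in X}\langle\omega,e(x)\rangle\big)^+\Big]\le2C/\sqrt T.$$

By Markov's inequality and a union bound, with probability at least $1-\eta$ this minimum is at most $\tau C$ for all $\omega\in\Omega$. In that case it is at most $2\tau C$ for every $\omega$ in the unit ball. By the minimax theorem,
$$\min_\nu\|\mathbb E_\nu\,e(x)\|_\infty=\max_{\|\omega\|_1\le1}\ \min_{x\in X}\langle\omega,e(x)\rangle\le2\tau C.\qquad∎$$

The distribution $\nu$ depends on $O$, and is used only in the analysis.

**LEMMA 3.4.** *If such a distribution $\nu$ exists, then some $x\in X$ and $w\in W$ satisfy*
$$\operatorname{dist}(m(x)\cdot w)\le4\eta/\gamma\qquad\text{and}\qquad\Phi(w[x])\ge\alpha(1-5\eta)h(O)-3\eta^2C.$$

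*Proof.* For $x\in X$ let $p=q[x]+(1-2\eta)(o-x)$. By (3.2), $p$ lies in the cube and $\|p-o\|_\infty\le3\eta/2$. Define
$$J_x(u,v)=\Phi\big(p\,u[x]+(\mathbf 1-p)\,v[x]\big).$$
This function is non-negative and DR, and it has the following properties.

- $J_x(w,w)=\Phi(w[x])$.
- $J_x(\mathbf 1,\mathbf 0)=\Phi(p)\ge(1-5\eta)h(O)$. This follows from Lemma 2.2, since every point $(1-\eta)p+s\mathbf 1$ is within $5\eta/2$ of $o$.
- By (3.1), the absolute values of its second partial derivatives sum to at most $B$.
- Its imbalance with respect to $q$ at $w\in W$ is
$$\sum_{i:\,\ell_x(i)=a}(p_i-q_a)\,\partial_i\Phi(w[x])=(1-2\eta)\,e(x)_{\pi(x),w,a}.$$

The last identity is exact because the error of rounding $x$ to levels has been absorbed into $p$.

For every type $\pi$ occurring in $X$, let $J_\pi=\sum_{x:\,\pi(x)=\pi}\nu(x)J_x$. Its imbalance is at most $2\tau C$ in absolute value on $W$, and it is $B$-Lipschitz in $\ell_\infty$. So everywhere it is at most $2\tau C+\tau B\le rB/2$ in absolute value.

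Apply Corollary 3.1 to $J_\pi$, with $\delta=3\eta/2$ and with $m=m(x)$ for one state $x$ of type $\pi$. We obtain a point $w_\pi$ with
$$J_\pi(w_\pi,w_\pi)\ge\alpha J_\pi(\mathbf 1,\mathbf 0)-\xi B,$$
and with $\operatorname{dist}(m(x)\cdot w_\pi)\le3\eta/\gamma+\eta$ for all states $x$ of type $\pi$. Summing over the types,
$$\mathbb E_{x\sim\nu}\,\Phi(w_{\pi(x)}[x])\ge\alpha(1-5\eta)h(O)-|\Pi|\xi B=\alpha(1-5\eta)h(O)-2\eta^2C.$$

Pick a state $x$ that attains at least this average, and replace $w_{\pi(x)}$ by a nearest point of $W$. This changes the value by at most $\tau C\le\eta^2C$ and the distance by at most $\tau\le\eta$. Since $\gamma\le1/2$, the lemma follows. ∎

*Proof of Theorem 1.1.* Consider Step 3 for the pair $(x,w)$ of Lemma 3.4. We have $\mathbb E_sF(y)=\Phi(w[x])$, and the average coordinate of $y$ is within $\eta+|A\cup D|/n$ of $m(x)\cdot w$. By Lemma 2.1, each repetition yields a feasible set of expected value at least
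$$\mu=\alpha(1-5\eta)h(O)-3\eta^2C-\frac M\gamma\Big(\frac{4\eta}\gamma+\eta+\frac{|A\cup D|}n\Big).$$

The value of this set lies in $[0,M]$, so it is at least $\mu-\eta M$ with probability at least $\eta$. The best of $1/\eta^2$ repetitions therefore has expected value at least $\mu-2\eta M$. The failure event of Lemma 3.3 costs at most another $\eta M$.

Now take the expectation over $A$ and $D$. By Reduction 1, $\mathbb E|A\cup D|=2\eta n$ and $M\le OPT/\gamma$, the output has expected value at least
$$\alpha(1-7\eta)OPT-9\eta M-\frac M\gamma\Big(\frac{4\eta}\gamma+3\eta\Big)\ge\Big(\alpha-\frac{23\eta}{\gamma^3}\Big)OPT.$$
It remains to choose $\eta\le\varepsilon\gamma^3/23$. ∎

## 4 Tightness and Explicit Guarantees

### 4.1 Matching Hardness

We use the hidden partition argument of [8, 18], with block sizes given by $m$ and a single budget.

*Proof of Theorem 1.2.* Let $\gamma=\min\{\rho,1-\rho\}$. By Definition 1.1, there are a test $(J,q)$ and a probability vector $m$ such that $m\cdot q\in I$, $J(\mathbf 1,\mathbf 0)=1$, and $J(w,w)\le\alpha+\varepsilon/4$ whenever $m\cdot w\in I$. By Lemma 2.1, there is $\delta\in(0,\gamma)$ such that
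$$J(w,w)\le\alpha+\varepsilon/2\quad\text{whenever }\operatorname{dist}(m\cdot w)\le3\delta.$$

Take disjoint blocks $\mathcal N_1,\dots,\mathcal N_d$ of sizes $n_a=\lfloor((1-\delta)m_a+\delta^2/d)n\rfloor$. The remaining $(\delta-\delta^2)n+O(1)$ elements are dummies. Let $k_a=\lfloor q_an_a\rfloor$ and $q'_a=k_a/n_a$, and let $\bar q$ be the average entry of $q$. Then
$$k-\sum_ak_a=\big(\rho-(1-\delta)\,m\cdot q-\delta^2\bar q\big)n+O(1).$$
For large $n$ this is positive. If $m\cdot q=\rho$, it is also at most the number of dummies. In both variants, therefore, a set with $k_a$ elements from each block can be completed to a feasible set using dummies.

Let $B>0$ bound the second partial derivatives of $J$ in absolute value. The imbalance of $J$ with respect to $q'$ is $O(1/n)$. So for large $n$, Lemma 3.2 with $\xi=\varepsilon/(4B)$ gives a test $(\hat J,q')$, with $r$ independent of $n$.

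Choose $O_a\subseteq\mathcal N_a$ of size $k_a$ uniformly at random, and set
$$u_a(S)=\frac{|S\cap O_a|}{k_a},\qquad v_a(S)=\frac{|S\cap(\mathcal N_a\setminus O_a)|}{n_a-k_a},\qquad w_a(S)=\frac{|S\cap\mathcal N_a|}{n_a}.$$
Define $f(S)=\hat J(u(S),v(S))$ and $f^0(S)=\hat J(w(S),w(S))$. Both are non-negative and submodular, because $\hat J$ is non-negative and DR. The function $f^0$ does not depend on the sets $O_a$.

The optimum of $f$ is the same for all choices of the sets $O_a$, and it is at least $\hat J(\mathbf 1,\mathbf 0)\ge1$. On the other hand, every feasible $S$ has $\operatorname{dist}(m\cdot w(S))\le2\delta+o(1)$, and hence $f^0(S)\le\alpha+3\varepsilon/4$.

For a fixed $S$, Hoeffding's inequality for sampling without replacement gives $\|u(S)-v(S)\|_2\le r$ with probability $1-e^{-\Omega(n)}$. In this event $f(S)=f^0(S)$, since $w(S)=q'u(S)+(\mathbf 1-q')v(S)$.

Fix the random bits of an algorithm making at most $Q$ queries, and run it on $f^0$. With probability at least $1-(Q+1)e^{-\Omega(n)}$, the two functions agree on all its queries and on its output. In that case its run on $f$ is identical. Its expected ratio is thus at most $\alpha+3\varepsilon/4+(Q+1)e^{-\Omega(n)}$, which proves the theorem. ∎

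*Proof of Theorem 1.3, part 1.* Continuity was shown after Lemma 3.1. For computability, let $\rho$ be rational, let $\gamma=\min\{\rho,1-\rho\}$, and fix $\eta$ with the parameters of Section 3.2. Choose $N$ with $4d/\sqrt N\le\min\{r/2,\xi\}$.

Consider Corollary 3.1 for $q=(\eta,\dots,d\eta)$, $B=1$ and $\delta=3\eta/2$, restricted to polynomials $J$ of degree at most $N$ in each variable. Let $\alpha'\in[0,1]$ be the largest number that can replace $\alpha$ in this restricted statement. Then $\alpha'\ge\alpha$. The statement is a first-order formula over the reals with rational coefficients, so $\alpha'$ can be computed by Tarski's decision procedure.

In the proof of Lemma 3.4 we may replace $J_\pi$ by its tensor Bernstein polynomial of degree $N$. This polynomial is non-negative, has second partial derivatives in $[-B,0]$, and agrees with $J_\pi$ at $(\mathbf 1,\mathbf 0)$. Its values and first partial derivatives are within $4dB/\sqrt N$ of those of $J_\pi$, so its imbalance is at most $rB$. After scaling by $1/B$, the restricted statement applies to it. (If $B=0$, then $h$ is constant and there is nothing to prove.)

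Hence Lemma 3.4 holds with $\alpha'$ in place of $\alpha$, at an extra loss of $2\eta^2C$. Algorithm 1 therefore has ratio $\alpha'-27\eta/\gamma^3$ whenever $k/n=\rho$. By Theorem 1.2, $\alpha\le\alpha'\le\alpha+27\eta/\gamma^3$. ∎

### 4.2 Reaching $\chi$ Subject to $|S|=k$

The constant $\chi$ is defined in [8, Eq. (1.1)] as the infimum of $\max_{\mathbf 0\le w\le q}J(w,w)/J(\mathbf 1,\mathbf 0)$ over a subclass of tests. In this subclass $q$ is rational, and $J$ is a strictly positive polynomial with rational coefficients and strictly negative second partial derivatives.

**OBSERVATION 1.** *Every test $(J,q)$ has a point $w\le q$ with $J(w,w)\ge\chi J(\mathbf 1,\mathbf 0)$.*

*Proof.* Take a rational $q'$ close to $q$ and a rational polynomial $P$ close to $J$ in $C^3$. The imbalance $b$ of $P$ with respect to $q'$ is then close to zero in $C^2$. Let $w=q'u+(\mathbf 1-q')v$, and let $\bar w$ be its average. For rational $\delta>0$, the polynomial
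$$P(u,v)-\sum_a(u_a-v_a)\,b_a(w)+\delta(2-\bar w^2)$$
has zero imbalance with respect to $q'$. It belongs to the subclass once the approximations are close enough in terms of $\delta$. Let $\delta\to0$ and use compactness of the cube. ∎

The *complement* of a test $(J,q)$ is $(J^c,\mathbf 1-q)$, where $J^c(u,v)=J(\mathbf 1-v,\mathbf 1-u)$. It is again a test, and
$$J^c(\mathbf 1,\mathbf 0)=J(\mathbf 1,\mathbf 0),\qquad J^c(w,w)=J(\mathbf 1-w,\mathbf 1-w).$$

*Proof of Theorem 1.3, part 2.* Complementation gives $\alpha_=(\rho)=\alpha_=(1-\rho)$.

Apply Observation 1 to a test and to its complement. This yields points $w^-\le q\le w^+$ whose diagonal values are both at least $\chi J(\mathbf 1,\mathbf 0)$. These points are comparable, so by concavity the same bound holds on the segment between them. The segment contains a point $w$ with $m\cdot w=m\cdot q$, and thus $\alpha_{\bowtie}(\rho)\ge\chi$.

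For the upper bound, take $J=u_1+v_1-2u_1v_1$, $q=(1/2,\rho)$ and $m=(0,1)$. ∎

*Proof of Corollary 1.1.* If $\varepsilon\le k/n\le1-\varepsilon$, use Theorem 1.1 and part 2 of Theorem 1.3.

If $k<\varepsilon n$, run the $(\chi-\varepsilon/2)$-approximation for $|S|\le k$ from [8, Corollary 3], and add uniformly random elements until the size is $k$. Each element is added with probability at most $\varepsilon$. By [5, Lemma 2.2], such an addition keeps at least a $1-\varepsilon$ fraction of the value in expectation.

If $k>(1-\varepsilon)n$, apply the previous case to $f(\mathcal N\setminus S)$ and $n-k$. ∎

### 4.3 Passing the Bound $\underline\alpha(\rho)$

Fix a test $(J,q)$ and let $G(w)=J(w,w)$. Zero imbalance means that
$$\partial_{u_a}J(w,w)=q_a\,\partial_aG(w),\qquad\partial_{v_a}J(w,w)=(1-q_a)\,\partial_aG(w).\tag{4.1}$$
For $\lambda>0$ define
$$z_a=\frac{q_a}{\lambda+q_a},\qquad\mu_a=\frac{q_a(1-q_a)}\lambda,\qquad\Gamma_a=1+\lambda+\mu_a,\qquad\Gamma=1+\lambda+\frac1{4\lambda}.$$
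The case $y=z$ of the next lemma, and the ordering used in its proof, are due to Aggarwal and Lu [2].

**LEMMA 4.1.** *Let $\mathbf 0\le y\le z$, with $y_a=z_a$ whenever $q_a>1/2$. Then*
$$J(\mathbf 1,\mathbf 0)\le\Gamma\,G(y)+\sum_a\Gamma_a(z_a-y_a)\,\partial_aG(y).$$

*Proof.* Order the coordinates by non-increasing $|q_a-1/2|$. Then $\mu_a$ is non-decreasing and $\kappa_a=\max\{q_a,1-q_a\}/\lambda$ is non-increasing. Let $\Delta_a=1-y_a/z_a\ge0$, so that
$$q_a\Delta_a=q_a-(\lambda+q_a)y_a,\qquad1-y_a-\Delta_a=\lambda y_a/q_a.$$
Since $\Delta_a=0$ when $q_a>1/2$, we always have $\kappa_a\Delta_a=(1-q_a)\Delta_a/\lambda$. Consequently,
$$y_a\le\kappa_a(1-y_a),\qquad(1-q_a)y_a+\kappa_aq_a\Delta_a=\mu_a(1-y_a),\qquad(1+\kappa_a)q_a\Delta_a=\Gamma_a(z_a-y_a).\tag{4.2}$$

For $t\in[0,d]$ let $\sigma_a(t)=\min\{1,\max\{0,t-a+1\}\}$. Define three chains $v\le V\le u$ in the cube by
$$v=\sigma y,\qquad V=\mathbf 1-\sigma(\mathbf 1-y),\qquad u=V+\sigma\Delta,$$
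and let $Y(t)=J(u,V)-G(V)$. At $t=0$ we have $(u,v)=(\mathbf 1,\mathbf 0)$ and $Y=0$. At $t=d$ we have $v=V=y$.

For $t\in(a-1,a)$ only coordinate $a$ moves. Let
$$\zeta=(1-q_a)\,\partial_aG(V)-\partial_{v_a}J(u,V).$$
The monotonicity of $\nabla J$ and (4.1) give $\zeta\ge0$, as well as
$$\partial_{u_a}J(u,v)\le q_a\partial_aG(v),\qquad\partial_{v_a}J(u,v)\ge\partial_{v_a}J(u,V),\qquad\partial_{u_a}J(u,V)\le q_a\partial_aG(V).$$
Therefore
$$-\tfrac d{dt}J(u,v)\le\lambda y_a\,\partial_aG(v)-(1-q_a)y_a\,\partial_aG(V)+y_a\zeta,$$
$$Y'\ge q_a\Delta_a\,\partial_aG(V)+(1-y_a)\zeta.$$

By (4.2) and the second inequality, $y_a\zeta\le\kappa_a\big(Y'-q_a\Delta_a\partial_aG(V)\big)$. Substituting this into the first inequality and using (4.2) again,
$$-\tfrac d{dt}J(u,v)\le\lambda\tfrac d{dt}G(v)+\mu_a\tfrac d{dt}G(V)+\kappa_aY'.$$
Integrate over $[0,d]$. Since $J(u(d),v(d))=G(y)+Y(d)$ and $G(\mathbf 0)\ge0$, we get
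$$J(\mathbf 1,\mathbf 0)\le(1+\lambda)G(y)+\sum_a\mu_a\big[G(V(a))-G(V(a-1))\big]+\sum_a(1+\kappa_a)\big[Y(a)-Y(a-1)\big].$$

As $G\ge0$ and $\mu_a$ is non-decreasing, summation by parts bounds the first sum by $\mu_dG(y)\le G(y)/(4\lambda)$.

For the second sum, concavity along non-negative directions, (4.1) and $V(a)\ge y$ give
$$Y(a)\le\sum_{j\le a}q_j\Delta_j\,\partial_jG(V(a))\le\sum_{j\le a}q_j\Delta_j\,\partial_jG(y).$$
The weights $1+\kappa_a$ are positive and non-increasing. Summation by parts therefore bounds the second sum by $\sum_a(1+\kappa_a)q_a\Delta_a\partial_aG(y)$. The last identity of (4.2) completes the proof. ∎

*Proof of Theorem 1.3, part 3.* Let $\theta=(\rho+1/2)/2$, $0<\varepsilon\le(\theta-\rho)^2/8$ and $\lambda=1-\rho-\varepsilon>1/2$. Consider the path
$$y_a(t)=\begin{cases}z_a(1-e^{-\Gamma_at})&\text{if }q_a\le\theta,\\ z_a&\text{if }q_a>\theta.\end{cases}$$
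It satisfies $y_a'=\Gamma_a(z_a-y_a)$, so Lemma 4.1 reads $J(\mathbf 1,\mathbf 0)\le\Gamma G(y)+\frac d{dt}G(y)$. Since $G(y(0))\ge0$, it follows that
$$G(y(t))\ge\frac{1-e^{-\Gamma t}}{\Gamma}\,J(\mathbf 1,\mathbf 0).$$

Let $\Gamma'=1+\lambda+\theta(1-\theta)/\lambda$, and stop when $e^{-\Gamma't}=2\varepsilon$. The final point $y$ has
$$G(y)\ge\alpha_\varepsilon J(\mathbf 1,\mathbf 0),\qquad\text{where }\alpha_\varepsilon=\big(1-(2\varepsilon)^{\Gamma/\Gamma'}\big)\frac{4\lambda}{(1+2\lambda)^2}\le\frac12.$$
As $\varepsilon\to0$, the exponent $\Gamma/\Gamma'$ tends to a limit greater than $1$, so the first factor is $1-o(\varepsilon)$. The second factor equals $\underline\alpha(\rho)$ at $\lambda=1-\rho$ and has a strictly negative derivative there. Hence $\alpha_\varepsilon>\underline\alpha(\rho)$ for some $\varepsilon$ that depends only on $\rho$.

Next we check the budget. Let
$$z^0_a=\frac{q_a}{1-\rho+q_a},\qquad L(s)=\rho+(1-\rho)(s-\rho).$$
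Direct calculation gives
$$z_a^0\ge(1-2\varepsilon)z_a,\qquad L(q_a)-z_a^0=\frac{(1-\rho)(q_a-\rho)^2}{1-\rho+q_a}\ge\frac{(q_a-\rho)^2}4.$$

- If $q_a\le\theta$, then $\Gamma_a\le\Gamma'$, and so $y_a\le(1-2\varepsilon)z_a\le L(q_a)$.
- If $q_a>\theta$, then $y_a\le z_a^0+2\varepsilon\le L(q_a)$ by the choice of $\varepsilon$.

Thus $m\cdot y\le L(m\cdot q)\le\rho$ whenever $m\cdot q\le\rho$. This proves $\alpha_\le(\rho)\ge\alpha_\varepsilon$.

Finally, suppose $m\cdot q=\rho$. Apply Lemma 4.1 to the complement test, with $\lambda=1/2$ and at its own point $z$. This shows that the point $w^+_a=1/(3-2q_a)$ has $G(w^+)\ge J(\mathbf 1,\mathbf 0)/2$. It lies above $y$, because
$$y_a\le\frac{q_a}{1/2+q_a}\le\frac1{3-2q_a}.$$
By Jensen's inequality, $m\cdot w^+\ge1/(3-2\rho)\ge\rho$. The segment from $y$ to $w^+$ therefore contains a point $w$ with $m\cdot w=\rho$, and concavity gives $G(w)\ge\alpha_\varepsilon J(\mathbf 1,\mathbf 0)$. Hence $\alpha_=(\rho)\ge\alpha_\varepsilon$ as well. ∎
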